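# A Short Proof of the Principal Components Bias in Over-parameterized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hacohen and Weinshall showed that early in training, a wide deep linear network learns each principal direction of its data at a rate set by the corresponding eigenvalue. We give a short, self-contained proof of this *PC-bias*, and of the theorem on gradient scale matrices that underlies it. Probability is used only at initialization, and training is handled by one exact telescoping identity. The proof also yields an error bound. After $t$ steps of size $\mu$ at width $m$, the predicted weights are correct up to $O(\mu t/\sqrt m+(\mu t)^3)$ in probability, uniformly while $\mu t$ is below a constant. An example shows that the cubic term cannot be removed.

## 1. Introduction

Different neural networks tend to learn the examples of a dataset in a similar order (Hacohen et al., 2020). Hacohen and Weinshall (2022), henceforth HW, traced this effect in deep linear networks to the principal components of the data. Their main theorem says that in a wide network with $L$ layers, the weights along the $j$-th principal direction initially approach their optimum by a factor $1-\mu Ld_j$ per step, where $d_j$ is the $j$-th eigenvalue. The reason is that certain Gram matrices, the *gradient scale matrices*, stay within $O(\mu^2)$ of the identity at large width.

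In Section 3 we recover this theorem, its variant with time-dependent coefficients, and the theorem on gradient scale matrices, including its variance bounds. In Section 4 we show that the dependence of our errors on time is optimal. The complete proof is in Appendices A and B, and uses no result of HW. It rests on three observations.

**(i) Short training changes little.** In operator norm, the layers start bounded and move by $O(\mu t)$, at any width.

**(ii) The Gram matrices move only at second order.** Every term in their velocity contains a *mixed product* of layers, in which the last layer appears exactly once. At initialization that layer is centered and independent of the others, so the product is $O(m^{-1/2})$. By (i) it remains $O(m^{-1/2}+\mu t)$.

**(iii) No expansion in $\mu$ is needed.** Updating a product one factor at a time gives an exact formula. The same formula controls both the Gram matrices and the weights.

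## 2. Scientific Background and Previous Work

### 2.1 The Original Proof

HW first compute moments of random matrix products, by an induction on depth over four-index sums. A second induction, on time, carries means, variances and convergence in probability through training. It uses pseudo-inverses of the partial products, and its variance step is given as a sketch.

The pseudo-inverses serve to simplify what we call the mixed products. That step relies on the last lemma of their Appendix A.3, which asserts that $CV=I$ implies $C=CVV^{\dagger}$. The lemma fails for $C=(1\;\;1)$ and $V=(1\;\;0)^\top$. We bound the mixed products directly, which fills this gap. It also removes the pseudo-inverses, the rank conditions and the probabilistic induction on time.

### 2.2 Related Approaches

Du and Hu (2019) describe the dynamics through the same Gram matrices, and control them by bounding the movement of each layer. We borrow this plan. In their scaling the relative movement vanishes with the width, whereas here it does not.

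With equal widths, the initialization of HW is a rescaling of the maximal update parametrization. Its infinite-width limit was described by Yang and Hu (2021) and, for three-layer linear networks, by Chizat et al. (2022). Those descriptions require Gaussian conditioning or the method of moments. Our proof never identifies the limit.

Observation (ii) has close precedents. Huang and Yau (2020) showed that the kernel driving the change of the neural tangent kernel vanishes to leading order at initialization. Hayou (2026) used the smallness of the same mixed products to show that the predictor after one step is asymptotically linear in the step size. Bhandarkar and Hanin (2026) computed the limiting feature kernels after one step, and found a correction quadratic in the step size. The last two results concern Gaussian weights and scalar outputs. Our contribution is to turn this cancellation into an elementary proof of the theorems of HW, for any number of steps and outputs.

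## 3. Theoretical Analysis

### 3.1 Notations and Definitions

The data and labels are $X\in\mathbb R^{q\times n}$ and $Y\in\mathbb R^{K\times n}$. The network has $L\ge2$ layers $W_l\in\mathbb R^{m_l\times m_{l-1}}$, with $m_0=q$ and $m_L=K$. Write $W_{b:a}=W_b\cdots W_a$, an empty product being $I$, and put
$$P_l=W_{l:1},\qquad S_l=W_{L:l+1},\qquad \mathbf W=W_{L:1}.$$
A superscript $(t)$ marks time $t$, and a superscript $+$ marks the value one step later. Gradient descent on $\frac12\|\mathbf WX-Y\|_F^2$ reads
$$W_l^+=W_l-\mu\,S_l^\top G\,P_{l-1}^\top,\qquad G=\mathbf WXX^\top-YX^\top. \tag{1}$$

#### 3.1.1 Definitions

**Definition 1 (Principal coordinate system).** The data are rotated so that $XX^\top=D=\mathrm{diag}(d_1,\dots,d_q)$, with $d_1\ge\dots\ge d_q\ge0$.

Fix a minimizer $\mathbf W^{opt}$ of the loss. The normal equations give
$$G=(\mathbf W-\mathbf W^{opt})D, \tag{2}$$
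even if $D$ is singular. The $j$-th columns of $\mathbf W$ and $\mathbf W^{opt}$ are denoted $\mathbf w_j$ and $\mathbf w_j^{opt}$.

**Definition 2 (STD initialization).** The hidden widths lie in $[m,m+\Delta]$, where $m\ge\max(q,K)$. All initial entries are independent and centered. Those of $W_l$ have variance
$$\sigma_1^2=\frac1{m_1},\qquad \sigma_l^2=\frac2{m_{l-1}+m_l}\quad(1<l<L),\qquad \sigma_L^2=\frac1{m_{L-1}}.$$
Each entry $\xi$ of $W_l$ satisfies $\mathbb E e^{\theta\xi}\le e^{\kappa^2\sigma_l^2\theta^2/2}$ for all real $\theta$.

These are the assumptions of HW (their Sections 3.1–3.2 and Appendix A.1), except that the last one is weaker. Their bound on the entries implies $|\xi|\le\kappa\sigma_l$ for a constant $\kappa$, and Hoeffding's lemma then gives our condition. Gaussian entries are also allowed.

**Definition 3 (Gradient scale matrices and mixed products).** The gradient scale matrices are
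$$B_l=P_l^\top P_l\in\mathbb R^{q\times q},\qquad A_l=S_lS_l^\top\in\mathbb R^{K\times K}\qquad(0\le l\le L).$$
The mixed products are
$$Z_{il}=S_i\,W_{l:i+1}^\top\,P_l\in\mathbb R^{K\times q}\qquad(1\le i\le l<L).$$

In particular $B_0=I$, $A_L=I$ and $Z_{11}=\mathbf W$.

#### 3.1.2 Asymptotic Conventions

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $O(a)$ denotes a quantity of norm at most $Ca$. Constants may depend on $L,\Delta,\kappa$, the data and $\mathbf W^{opt}$, but never on $m$, $\mu$ or $t$. The notation $O_t$ allows dependence on $t$.

All the randomness enters through two numbers:
$$R=\max_l\|W_l^{(0)}\|,\qquad \eta=\max_{1\le i\le l<L}\Big\{\|B_l^{(0)}-I\|,\ \|A_l^{(0)}-I\|,\ \|Z_{il}^{(0)}\|\Big\}.$$

**Lemma 1.** *For all $u\ge1$ we have $\Pr(R>8\kappa u)\le Le^{-mu^2}$. Moreover, $\mathbb E\eta^2=O(1/m)$.*

The proof is in Appendix A. Let $\mathcal E$ denote the event $R\le8\kappa$, which has probability at least $1-Le^{-m}$.

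### 3.2 The Dynamics of the Gradient Scale Matrices

We begin with an exact form of the dynamics, proved in Appendix B.1.

**Proposition 2.** *For $1\le l\le L$,*
$$P_l^+-P_l=-\mu\sum_{i=1}^l W_{l:i+1}\,S_i^\top\,G\;P_{i-1}^\top P_{i-1}^+. \tag{3}$$

**Theorem 3.** *There is a constant $c\in(0,1]$ with the following property. Suppose $\tau=\mu t\le c$, and let $M$ be any of the matrices*
$$B_l^{(t)}-I,\quad A_l^{(t)}-I\quad(1\le l<L),\qquad B_L^{(t)},\qquad A_0^{(t)}.$$
*Then $M=O(\eta+\tau^2)$ on $\mathcal E$. Over all initializations, $\mathbb E\|M\|^2=O_t(\mu^4+1/m)$.*

**Proof sketch.** Multiplying (3) on the left by $P_l^\top$ puts a mixed product into every term. Each step therefore changes $B_l$ by only $O(\mu(\eta+\tau))$, and there are $t$ steps. Appendix B.2 gives the full proof.

**Relation to the original statement.** By Lemma 1 and Markov's inequality, for every $\varepsilon>0$,
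$$\Pr\big(\|M\|>Ct^2\mu^2+\varepsilon\big)\le Le^{-m}+\frac{C}{m\varepsilon^2}.$$
The right side tends to $0$ and does not involve $\mu$. This is what HW write as $B_l^{(t)}\xrightarrow{p}I+O(\mu^2)$ and $B_L^{(t)}\xrightarrow{p}O(\mu^2)$, and likewise for $A_l^{(t)}$. Every entry of $M$ has variance at most $\mathbb E\|M\|^2$, which gives their variance bound $O(\mu^2)+O(1/m)$. Theorem 3 thus contains the theorem of their Section 3.2, for every $t$.

### 3.3 Weight Evolution

We now state the main theorem, followed by its variant with time-dependent coefficients.

**Theorem 4 (PC-bias).** *On $\mathcal E$, whenever $\tau=\mu t\le c$, every column satisfies*
$$\mathbf w_j^{(t)}=\lambda_j^t\,\mathbf w_j^{(0)}+(1-\lambda_j^t)\,\mathbf w_j^{opt}+O(\tau\eta+\tau^3),\qquad \lambda_j=1-\mu Ld_j. \tag{4}$$

**Theorem 5.** *Let $A^{(s)}=\sum_{l=1}^LA_l^{(s)}$ and $\Pi_s=(I-\mu d_jA^{(t-1)})\cdots(I-\mu d_jA^{(s)})$, with $\Pi_t=I$. Under the same conditions,*
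$$\mathbf w_j^{(t)}=\Pi_0\,\mathbf w_j^{(0)}+\mu d_j\sum_{s=0}^{t-1}\Pi_{s+1}A^{(s)}\,\mathbf w_j^{opt}+O(\tau\eta+\tau^3). \tag{5}$$

**Proof sketch.** Take $l=L$ in (3) and replace the Gram matrices by $I$. By (2), the resulting recursion is separate for each column. Appendix B.3 gives the full proof.

The two theorems in Section 3.3 of HW have the time index shifted by one. In that form they read as follows. HW assert them for some $\hat t$, and we obtain every $\hat t$.

**Corollary 6.** *For every $\hat t$ and all $\delta,\varepsilon>0$, there are $\hat m$ and $\hat\mu>0$ such that the following holds when $m\ge\hat m$ and $\mu<\hat\mu$. With probability greater than $1-\delta$, for all $t\le\hat t$ and all $j$,*
$$\big\|\mathbf w_j^{(t+1)}-\lambda_j^t\mathbf w_j^{(0)}-(1-\lambda_j^t)\mathbf w_j^{opt}\big\|<\varepsilon.$$
*On the same event, $\mathbf w_j^{(t+1)}$ is within $\varepsilon$ of the main term of (5), formed with $A^{(1)},\dots,A^{(t)}$ in place of $A^{(0)},\dots,A^{(t-1)}$.*

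## 4. PC-Bias: Accuracy of the Approximation

Corollary 6 alone does not identify the rate, because for fixed $t$ both the weights and their approximation tend to $\mathbf w_j^{(0)}$ as $\mu\to0$. Theorem 4 does identify it. At large width its error is of order $\tau^3$, so the linear and quadratic terms of (4) are both correct. The number of steps may also grow like $1/\mu$.

Neither a larger width nor a smaller step removes the remaining error. The following example uses the familiar hyperbolic dynamics of two-layer linear networks (Saxe et al., 2014; Woodworth et al., 2020).

**Proposition 7.** *Let $L=2$, $q=K=n=1$ and $X=Y=1$. Fix $\tau>0$ and set $\mu=\tau/t$. Let $m\to\infty$ and then $t\to\infty$. In probability, $\frac12(A_1^{(t)}+B_1^{(t)})$ tends to $1+2\tau^2+O(\tau^3)$, and the error in (4) tends to $\frac43\tau^3+O(\tau^4)$.*

*Proof.* Put $w=\mathbf W$, $b=\frac12(A_1+B_1)$ and $h=\mu(1-w)$. By (1),
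$$w^+=w+2hb+h^2w,\qquad b^+=b+2hw+h^2b.$$
This recursion does not involve $m$, and its initial value tends to $(w,b)=(0,1)$ by Lemma 1. Up to $O(\mu^2)$ per step, it is the Euler scheme for
$$\dot w=2(1-w)b,\qquad \dot b=2(1-w)w,$$
so it converges to the solution. Along that solution, $0\le w<1$ and $b^2-w^2=1$. Hence $w=2\tau+O(\tau^2)$ and $b=1+2\tau^2+O(\tau^3)$. It follows that
$$-\log(1-w)=2\int_0^\tau b=2\tau+\tfrac43\tau^3+O(\tau^4).$$
The main term of (4) tends to $1-e^{-2\tau}$, and the claim follows. ∎

## 5. Summary and Discussion

The PC-bias theorems follow from one estimate at initialization and one exact identity. The mixed products start small and change slowly. Consequently the gradient scale matrices move only at second order, and the network follows the one-layer model, with step size $L\mu$, up to a third-order error.

As in HW, the depth and the data dimensions are fixed, and the results describe the early phase of training. Proposition 7 shows that the second restriction is necessary. We do not address their separate ReLU model, or their suggestion that (5) stays accurate for longer than (4).

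## Appendix A. Random Matrices

We use one symmetry in both appendices. The *reversed network* has layers $\tilde W_l=W_{L+1-l}^\top$. It satisfies Definition 2 with $q$ and $K$ exchanged, and it obeys the update in (1) with $G^\top$ in place of $G$. Its matrices are $\tilde B_l=A_{L-l}$ and $\tilde Z_{il}=Z_{L-l,L-i}^\top$. Our arguments for $B_l$ therefore apply to $A_l$ as well.

**Proof of Lemma 1.** All matrices here are taken at time $0$. For fixed unit vectors $x,y$, independence shows that $y^\top W_lx$ satisfies the same exponential moment bound as a single entry. Chernoff's bound, and integration of the two tails, give
$$\Pr(y^\top W_lx>z)\le e^{-z^2/(2\kappa^2\sigma_l^2)}\quad(z>0),\qquad \mathbb E(y^\top W_lx)^4\le16\kappa^4\sigma_l^4. \tag{6}$$

*Layer norms.* We use the standard net argument (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^k$ has a $\frac14$-net with at most $9^k$ points, and $\|W_l\|\le2\max y^\top W_lx$ with $x,y$ ranging over such nets. Put $N=m_{l-1}+m_l$, so that $N\ge m$ and $\sigma_l^2\le2/N$. By (6), for $u\ge1$,
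$$\Pr(\|W_l\|>8\kappa u)\le9^Ne^{-4Nu^2}\le e^{-mu^2}.$$
Summing over $l$ proves the first claim. In particular, every moment of $R$ is bounded uniformly in $m$.

*Mixed products.* Each column of $Z_{il}$ has the form $W_Lx$, where $x$ depends only on $W_1,\dots,W_{L-1}$ and $\|x\|\le(1+R)^{3L}$. Hence
$$\mathbb E\|W_Lx\|^2=K\sigma_L^2\,\mathbb E\|x\|^2=O(1/m).$$

*Gradient scale matrices.* Let $1\le l<L$ and fix $x$. Then $\|W_lx\|^2$ is a sum of $m_l$ independent squares. Its mean is $m_l\sigma_l^2\|x\|^2=(1+O(1/m))\|x\|^2$. By (6), its variance is at most $16m_l\kappa^4\sigma_l^4\|x\|^4$. Thus
$$\mathbb E\big(\|W_lx\|^2-\|x\|^2\big)^2=O(\|x\|^4/m).$$
Apply this to $x=P_{l-1}v$ for a fixed unit vector $v$, conditionally on the earlier layers. Since $\mathbb E\|x\|^4=O(1)$, the variable $v^\top(B_l-B_{l-1})v$ has $L^2$ norm $O(m^{-1/2})$. Summing over layers gives the same bound for $v^\top(B_l-I)v$, and polarization gives it for each entry of $B_l-I$. Reversal gives it for $A_l-I$.

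The definition of $\eta$ involves a fixed number of matrices of fixed size, so $\mathbb E\eta^2=O(1/m)$. ∎

## Appendix B. Proofs of the Dynamics

### B.1 The Exact Update

**Proof of Proposition 2.** Changing one factor at a time gives
$$P_l^+-P_l=\sum_{i=1}^lW_{l:i+1}\,(W_i^+-W_i)\,P_{i-1}^+.$$
Now substitute (1). ∎

### B.2 Gradient Scale Matrices

**Proof of Theorem 3.** Steps 1 and 2 are deterministic and take place on $\mathcal E$, where $\eta=O(1)$.

*Step 1: products change slowly.* While all layers have norm at most $8\kappa+1$, we have $G=O(1)$, and every gradient in (1) has norm at most a constant $C_0\ge1$. Set $c=1/C_0$. By induction on $s$,
$$\|W_l^{(s)}-W_l^{(0)}\|\le C_0\mu s\le1\qquad(s\le t).$$
So up to time $t$, any product of at most $3L$ layers or their transposes is $O(1)$ and changes by $O(\mu)$ per step. In particular,
$$Z_{il}^{(s)}=O(\eta+\tau)\qquad(s\le t). \tag{7}$$
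Since $\mathbf W=Z_{11}$, this already gives $\|B_L^{(t)}\|=\|A_0^{(t)}\|=\|\mathbf W^{(t)}\|^2=O(\eta+\tau^2)$.

*Step 2: Gram matrices change more slowly.* Let $1\le l<L$. At any time $s<t$, put $E=P_l^+-P_l$, which is $O(\mu)$ by Step 1. By (3) and (7),
$$P_l^\top E=-\mu\sum_{i=1}^lZ_{il}^\top\,G\,P_{i-1}^\top P_{i-1}^+=O\big(\mu(\eta+\tau)\big). \tag{8}$$
As $\mu\le\tau$, it follows that
$$B_l^+-B_l=P_l^\top E+E^\top P_l+E^\top E=O\big(\mu(\eta+\tau)\big).$$
Sum over the $t$ steps, starting from $B_l^{(0)}=I+O(\eta)$. Since $\tau\le1$, we obtain $B_l^{(t)}=I+O(\eta+\tau^2)$. Reversal gives the same for $A_l^{(t)}$.

*Step 3: the mean square.* By the bound just proved and Lemma 1, the event $\mathcal E$ contributes $O(\tau^4+1/m)$ to $\mathbb E\|M\|^2$. For its complement, note that (1) is a polynomial update and that $\mu\le1$ if $t\ge1$. Hence $\|M\|^2=O_t((1+R)^p)$ for some $p$ depending only on $t$ and $L$. By Cauchy–Schwarz and Lemma 1, the complement contributes
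$$O_t\Big(\big(\mathbb E(1+R)^{2p}\big)^{1/2}\big(Le^{-m}\big)^{1/2}\Big)=O_t(1/m).\qquad ∎$$

### B.3 Weight Evolution

**Proof of Theorems 4 and 5.** Work on $\mathcal E$ at a time $s<t$, and put $\rho=\eta+\tau^2$. For $l=L$, identity (3) reads
$$\mathbf W^+=\mathbf W-\mu\sum_{i=1}^LA_i\,G\;P_{i-1}^\top P_{i-1}^+.$$
By Theorem 3 and (8), we have $P_{i-1}^\top P_{i-1}^+=B_{i-1}+O(\rho)=I+O(\rho)$ and $A^{(s)}=LI+O(\rho)$. Therefore
$$\mathbf W^{(s+1)}=\mathbf W^{(s)}-\mu H^{(s)}G^{(s)}+O(\mu\rho)$$
holds both for $H^{(s)}=A^{(s)}$ and for $H^{(s)}=LI$. By (2), its $j$-th column is
$$\mathbf w_j^{(s+1)}-\mathbf w_j^{opt}=(I-\mu d_jH^{(s)})(\mathbf w_j^{(s)}-\mathbf w_j^{opt})+O(\mu\rho).$$
A product of at most $t$ factors $I-\mu d_jH^{(s)}$ has norm at most $(1+C\mu)^t=O(1)$. Iterating thus gives
$$\mathbf w_j^{(t)}-\mathbf w_j^{opt}=(I-\mu d_jH^{(t-1)})\cdots(I-\mu d_jH^{(0)})(\mathbf w_j^{(0)}-\mathbf w_j^{opt})+O(\tau\rho).$$
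For $H^{(s)}=LI$ this is (4). For $H^{(s)}=A^{(s)}$ it is (5), because
$$I-\Pi_0=\sum_{s=0}^{t-1}(\Pi_{s+1}-\Pi_s)=\mu d_j\sum_{s=0}^{t-1}\Pi_{s+1}A^{(s)}.\qquad ∎$$

**Proof of Corollary 6.** Choose $\hat m$ with $Le^{-\hat m}<\delta$. Work on $\mathcal E$, with $\mu(\hat t+1)\le c$. By Step 1, $\mathbf w_j^{(t+1)}=\mathbf w_j^{(t)}+O(\mu)$ and $A^{(s+1)}=A^{(s)}+O(\mu)$. Shifting the indices therefore adds $O(\mu)$ to the errors in (4) and (5). Since $\eta=O(1)$ on $\mathcal E$, both errors are at most $C\mu(\hat t+1)$. Take $\hat\mu=\min(c,\varepsilon/C)/(\hat t+1)$. ∎
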